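# Neural Tangent Kernels via Nonnegative Features and Two-Bit Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sketches of the ReLU Neural Tangent Kernel (NTK) approximate it by dense vectors with entries of both signs. We ask whether the kernel can be represented exactly without cancellation. We prove that it has nonnegative random features if and only if the depth $L$ is at least two. For every $L$ above an absolute constant, much more holds: in every dimension, the normalized NTK is *exactly* the collision probability of a random hash with four buckets. Each of the two output bits is a parity of random halfspaces, and the hash uses $L/2$ hyperplanes in expectation. The number of buckets and the number of hyperplanes are both optimal, and no hash of any kind exists for $L\le4$. As a consequence, we obtain an unbiased relative-error sketch of $O(\varepsilon^{-2}\log\frac1\delta)$ bits whose evaluation time is linear in the depth.

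## 1 Introduction

Training a sufficiently wide network by gradient descent on the squared loss amounts to regression with its Neural Tangent Kernel [2, 20]. Forming the kernel matrix is expensive, so one would like a short feature map with the same inner products.

Zandieh, Han, Avron, Shoham, Kim and Shin [28] gave such maps for ReLU networks. They approximate two arc-cosine kernels at each layer, take tensor products across layers, and compress the result by sketching. Their construction suggests a question that, to our knowledge, has not been asked. Both arc-cosine kernels have nonnegative features, namely the step function and the ReLU. The relative-error guarantee of [28] also rests on the NTK being positive from depth two onwards. Yet the features have both signs even before sketching, because the input vector is one of the tensor factors.

> *Does the deep ReLU NTK have nonnegative features? Can they even be one-hot, so that the kernel is the probability that a random partition puts two inputs in the same cell?*

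Positivity of the kernel does not settle this. A positive semidefinite matrix with nonnegative entries need not be a Gram matrix of nonnegative vectors [4], and collision probabilities obey further metric constraints [8]. We answer the first question at every depth, and the second at all but finitely many depths.

### 1.1 Overview of Our Contributions

- The depth-$L$ ReLU NTK has exact nonnegative random features if and only if $L\ge2$ (Theorem 1).

- For all $L$ above an absolute constant $L_0$, the normalized NTK equals the collision probability of a two-bit hash made of random hyperplanes (Theorem 2). This is an identity at each finite depth. In particular, the squared NTK distance on the sphere embeds isometrically in $L_1$.

- The construction is optimal in two respects. At large depth three buckets do not suffice, and no hash uses fewer than $L/2$ hyperplanes in expectation. Some lower bound on the depth is necessary, since there is no hash for $L\le4$ (Theorem 3).

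- Repeating the hash gives relative error $\varepsilon$ in time $O(L\varepsilon^{-2}\log\frac1\delta\cdot\mathrm{nnz}(x))$. The bound in [28] is $\widetilde O(L^{11}\varepsilon^{-6.7}+L^3\varepsilon^{-2}\mathrm{nnz}(x))$. We also obtain uniform and spectral guarantees, and a signed variant for every $L\ge2$ (Theorem 4).

### 1.2 Related Works

The sketch of [28] and its extension to other activations by Han et al. [18] truncate a power series and apply PolySketch [1]. Unbiased features for dot-product and compositional kernels appear in [14, 22]. These features are signed or complex.

Random partitions give the binning features of Rahimi and Recht [26] and the forest kernels of [3, 15]. Kapralov et al. [21] use them for spectral approximation. The standard example is the Laplace kernel, whose RKHS on the sphere coincides with that of the NTK [5, 9, 17]. That is an equivalence of norms, and it does not transfer hashing: it already holds at depth two, where Theorem 3 excludes a hash.

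Charikar [8] introduced hyperplane hashing and the triangle-inequality obstruction. Chierichetti and Kumar [11] showed that probability generating functions preserve hashability. The substitution $\alpha=\sin(\pi u/2)$, which inverts the correlation of hyperplane signs, goes back to Krivine [23].

The large-depth limit $1/4$ of the normalized NTK and the decay of angles are known [6, 19]. Chen and Xu [9] applied singularity analysis to the NTK at fixed depth. Here we must control the signs of all coefficients at once, in a different variable and as the depth grows. We use the classical coordinates at a parabolic fixed point [24] for this purpose.

### 1.3 Preliminaries: Nonnegative Features and Hyperplane Hashing

**Notations.** We write $[u^k]F$ for a Taylor coefficient at $0$, and $\|F\|_1=\sum_k|[u^k]F|$. The relation $F\ll G$ means that $G-F$ has nonnegative coefficients. The closed unit disc is $\mathbb D$, and $\mathrm{sgn}(0)=1$. All implied constants are absolute. For nonzero $x,y\in\mathbb R^d$ we put
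$$\alpha=\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2},\qquad u=\frac2\pi\arcsin\alpha .$$
For a standard Gaussian vector $g$, Sheppard's formula states that
$$\mathbb E\big[\mathrm{sgn}\langle g,x\rangle\,\mathrm{sgn}\langle g,y\rangle\big]=u. \tag{1}$$

A kernel *has nonnegative features* if it equals $\mathbb E[F(x)F(y)]$ for square-integrable random variables $F(x)\ge0$. This class is closed under products, by multiplying independent features. It is also closed under convergent sums with nonnegative weights, by choosing a random summand and rescaling. Finally, every power series in $\alpha$ with nonnegative summable coefficients is the covariance of a centered Gaussian field on the sphere.

## 2 ReLU Neural Tangent Kernel

We follow the normalization of [28].

**Definition 1 (ReLU-NTK).** The arc-cosine kernels [12] are
$$\kappa_0(\alpha)=\tfrac12+\tfrac1\pi\arcsin\alpha,\qquad \kappa_1(\alpha)=\alpha\kappa_0(\alpha)+\tfrac1\pi\sqrt{1-\alpha^2}.$$
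Starting from $\Sigma^{(0)}=K^{(0)}=\alpha$, let
$$\Sigma^{(\ell+1)}=\kappa_1(\Sigma^{(\ell)}),\qquad K^{(\ell+1)}=K^{(\ell)}\kappa_0(\Sigma^{(\ell)})+\Sigma^{(\ell+1)}. \tag{2}$$
The NTK of depth $L$ is $\Theta^{(L)}(x,y)=\|x\|_2\|y\|_2K^{(L)}(\alpha)$.

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients. Also $\kappa_1'=\kappa_0$ and $K^{(L)}(1)=L+1$. In view of (1), our main object is
$$G_L(u)=K^{(L)}\big(\sin\tfrac{\pi u}2\big).$$
Lemma 7 shows that $G_L$ is within $O(\log L)$ of
$$M_L(u)=L\cdot\frac{1+A(u)}2\cdot\frac{1+A(u)^2}2,\qquad A(u)=\frac6{6+L(1-u)}. \tag{3}$$
This explains the two bits. The function $A$ generates a geometric distribution, so $(1+A)/2$ is the collision probability of the parity of a geometric number of halfspaces. The factor $(1+A^2)/2$ describes a second such bit. The difficulty lies in replacing this approximation by an identity.

## 3 Nonnegative Features and Hashing for NTK

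### 3.1 NTK Nonnegative Features

**Theorem 1.** *Let $d\ge2$ and $L\ge1$. The kernel $\Theta^{(L)}$ on $\mathbb R^d$ has nonnegative features if and only if $L\ge2$.*

The proof, in Appendix A, is an explicit decomposition of $K^{(2)}$. Its features use Gaussian fields, and we make no efficiency claim for them.

### 3.2 NTK Hash

Algorithm 1 usually returns two parities of independent halfspaces. With small probability it uses two correlated hyperplanes instead. This rare branch contributes negative Taylor coefficients in high degree, which lets us match the whole tail of $G_L$. The distribution $\mathcal D_L$ depends only on $L$ and is defined explicitly in Appendix C.

**Algorithm 1: NTKHash**

1. **Input:** dimension $d$ and depth $L$.
2. With probability $\frac1{L(L+1)}$, do the following.
   - Draw $\varrho\ge0$ with $\varrho^2\sim\mathrm{Beta}(1,\frac54)$.
   - Draw independent standard Gaussian vectors $g_1,g',g_3$, and set $g_2=\varrho g_1+\sqrt{1-\varrho^2}\,g'$.
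   - **Return** $h(x)=\big(\mathrm{sgn}\langle g_1,x\rangle\,\mathrm{sgn}\langle g_2,x\rangle,\ \mathrm{sgn}\langle g_3,x\rangle\big)$.
3. Otherwise draw $(n_1,n_2,n_3)\sim\mathcal D_L$.
4. For $i=1,2,3$, let $\chi_i(x)=\prod_{j=1}^{n_i}\mathrm{sgn}\langle g_{ij},x\rangle$, with independent standard Gaussian vectors $g_{ij}$.
5. **Return** $h(x)=\big(\chi_2(x)\chi_3(x),\ \chi_1(x)\chi_3(x)\big)$.

**Theorem 2.** *There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and all $d$, the hash $h:\mathbb R^d\to\{\pm1\}^2$ of Algorithm 1 has the following properties.*

1. *For all nonzero $x,y$,*
$$\Theta^{(L)}(x,y)=(L+1)\,\|x\|_2\|y\|_2\,\Pr[h(x)=h(y)]. \tag{4}$$
2. *The expected number of hyperplanes that $h$ uses is exactly $L/2$.*

Appendices B and C contain the proof. For unit vectors, the squared kernel distance is therefore $2(L+1)\Pr[h(x)\ne h(y)]$, which is an $L_1$ metric.

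### 3.3 Optimality of NTK Hash

**Theorem 3.** *Let $d\ge2$ and $L\ge1$, and let $h$ be any random hash satisfying (4).*

1. *Necessarily $L\ge5$.*
2. *If $L$ is sufficiently large, $h$ cannot take values in a set of three elements.*
3. *If $h(x)$ is determined by the signs of $N$ linear forms in $x$, with any joint distribution, then $\mathbb EN\ge L/2$.*

The proof is in Appendix D.

## 4 Sketching the NTK by Hashing

For independent copies $h_1,\dots,h_m$ of NTKHash, define
$$\Psi(x)=\|x\|_2\sqrt{\tfrac{L+1}m}\ \bigoplus_{j=1}^m e_{h_j(x)}\in\mathbb R^{4m}_{\ge0},$$
where the $e_b$ are the four standard basis vectors. The inner products of $\Psi$ are unbiased for $\Theta^{(L)}$. Storing $\Psi(x)$ takes $2m$ bits and the norm of $x$. Once the hashes are drawn, evaluating it takes expected time $O(Lm\cdot\mathrm{nnz}(x))$.

**Theorem 4.** *Let $L\ge L_0$ and $\varepsilon,\delta\in(0,\frac12)$. For an absolute constant $C$, each of the following holds with probability at least $1-\delta$.*

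1. *If $m\ge C\varepsilon^{-2}\log\frac1\delta$, then for fixed $x,y$,*
$$\big|\langle\Psi(x),\Psi(y)\rangle-\Theta^{(L)}(x,y)\big|\le\varepsilon\,\Theta^{(L)}(x,y).$$
2. *If $m\ge C\varepsilon^{-2}(d\log\frac L\varepsilon+\log\frac1\delta)$, this inequality holds for all $x,y\in\mathbb R^d$ simultaneously.*
3. *Let $\mathbf K$ and $\widehat{\mathbf K}$ be the exact and sketched kernel matrices of $n$ fixed points, and let $\lambda>0$. If $m\ge C\varepsilon^{-2}(1+\frac{\mathrm{tr}\mathbf K}\lambda)\log\frac n\delta$, then*
$$(1-\varepsilon)(\mathbf K+\lambda I)\preceq\widehat{\mathbf K}+\lambda I\preceq(1+\varepsilon)(\mathbf K+\lambda I).$$

*Moreover, for every $L\ge2$, an unbiased estimator attains guarantee 1 with the same storage and time bounds. It is an inner product with fixed signs on the coordinates.*

The proof is in Appendix D.

## 5 Discussion and Conclusion

From depth two onwards, the ReLU NTK needs no cancellation. At large depth it is exactly the kernel of an infinite ensemble of four-cell random partitions. Its familiar limit $1/4$ is the chance that two unrelated two-bit strings agree.

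**Limitations.** We have not computed $L_0$, and our estimates would give a large value. Whether a hash exists for $5\le L<L_0$ remains open. Our running times exclude the data-independent cost of sampling from $\mathcal D_L$. We treat only fully-connected networks and report no experiments.

## References

1. T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
2. S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
3. M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy, Y. W. Teh. The Mondrian kernel. UAI, 2016.
4. A. Berman, N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.
5. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
6. S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
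7. W. Bühring. Generalized hypergeometric functions at unit argument. *Proc. AMS*, 1992.
8. M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
9. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
10. M. C. Cheng. The orthant probabilities of four Gaussian variates. *Ann. Math. Statist.*, 1969.
11. F. Chierichetti, R. Kumar. LSH-preserving functions and their applications. *J. ACM*, 2015.
12. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
13. K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
14. A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. arXiv preprint, 2017.
15. A. Davies, Z. Ghahramani. The random forest kernel and other kernels for big data from random partitions. arXiv preprint, 2014.
16. P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge, 2009.
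17. A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
18. I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, A. Karbasi. Fast neural kernel embeddings for general activations. NeurIPS, 2022.
19. K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.
20. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
21. M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. AISTATS, 2020.
22. P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS, 2012.
23. J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
24. J. Milnor. *Dynamics in One Complex Variable*. Princeton, 2006.
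25. R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
26. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
27. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
28. A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS, 2021.

## A Nonnegative Features: Claims and Proofs

By homogeneity we work on the unit sphere. Write $\gamma_n=\binom{2n}n4^{-n}$ and $s=\kappa_1(\alpha)$. The kernel $s$ has the nonnegative feature $R(x)=\sqrt2\max(\langle g,x\rangle,0)$, whose mean is $\pi^{-1/2}$.

**Lemma 1.** *The kernel $2-\sqrt{1-\alpha^2}$ has nonnegative features.*

*Proof of Lemma 1:* Let $\Lambda(t)=\log(2-\sqrt{1-t})$. Then $\Lambda(0)=0$ and
$$(3+t)\Lambda'(t)=\tfrac12+(1-t)^{-1/2}.$$
So the coefficients $d_n$ of $\Lambda'$ satisfy $d_0=\frac12$ and $3d_n+d_{n-1}=\gamma_n$ for $n\ge1$. This gives $d_1=0$. Since $\gamma_{n+1}\ge\gamma_n/3$, induction gives $0\le d_n\le\gamma_n/3$ for all $n\ge1$.

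Hence $\Lambda(\alpha^2)$ is the covariance of a centered Gaussian field $Z$. The exponential feature $e^{Z(x)-\Lambda(1)/2}$, of the kind used in [13], has kernel $e^{\Lambda(\alpha^2)}$. ∎

**Lemma 2.** *Let $J(t)=\frac{\arcsin\sqrt t}{\sqrt t}-1$. There is a centered random field $\xi$ with $|\xi|\le1$ and covariance $\frac4\pi J(s^2)$.*

*Proof of Lemma 2:* The series of $\arcsin$ and $\arcsin^2$ give, for $n\ge1$,
$$[t^n]J=\frac{\gamma_n}{2n+1},\qquad [t^n](1+J)^2=\frac1{(n+1)(2n+1)\gamma_n}.$$
By Wallis' inequality, $(n+1)\gamma_n^2\ge1/\pi$. Thus $2J+J^2\ll\pi J$. For $X=2J$ it follows that $X^3\ll4(\pi-2)^2X\ll6X$, and so
$$\sin X=\sum_{j\ge0}\frac{X^{4j}}{(4j+1)!}\Big(X-\frac{X^3}{(4j+2)(4j+3)}\Big)\gg0.$$

Let $Z$ be a centered Gaussian field with covariance $\sin X(s^2)$, and let $v\le1$ be its variance. Set
$$\xi(x)=\mathbb E_\zeta\,\mathrm{sgn}\big(Z(x)+\sqrt{1-v}\,\zeta\big),\qquad\zeta\sim\mathcal N(0,1).$$
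By (1), its covariance is $\frac2\pi\arcsin\sin X(s^2)$. This equals $\frac2\pi X(s^2)$, because $0\le X\le\pi-2<\pi/2$ on $[0,1]$. ∎

**Lemma 3.** *The kernel $T=\frac s2+\frac3{2\pi}+\frac2\pi(s-\frac1\pi)J(s^2)$ has nonnegative features.*

*Proof of Lemma 3:* Take $\xi$ independent of $R$ and put
$$F=\tfrac1{\sqrt2}\Big(R+\pi^{-1/2}+(R-\pi^{-1/2})\,\xi\Big).$$
Then $F\ge0$, since $R\ge0$ and $|\xi|\le1$. The fields $R+\pi^{-1/2}$ and $R-\pi^{-1/2}$ have kernels $s+\frac3\pi$ and $s-\frac1\pi$. The cross terms vanish because $\xi$ is centered. Hence $F$ has kernel $T$. ∎

*Proof of Theorem 1:* We have $K^{(1)}(-1/\sqrt2)=(1-\pi/2)/(\sqrt2\pi)<0$, which excludes $L=1$.

Next use $K^{(1)}=2s-\frac1\pi\sqrt{1-\alpha^2}$ and $2\kappa_0(s)=1+\frac2\pi s(1+J(s^2))$. They give
$$\begin{aligned}
K^{(2)}&=\tfrac1\pi\big(2-\sqrt{1-\alpha^2}\big)\kappa_0(s)+2\big(s-\tfrac1\pi\big)\kappa_0(s)+\kappa_1(s)\\
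&=\tfrac1\pi\big(2-\sqrt{1-\alpha^2}\big)\kappa_0(s)+sT+\big(\tfrac32-\tfrac2{\pi^2}-\tfrac3{2\pi}\big)s+\big(\tfrac2\pi-\tfrac12\big)s^2+\big(\kappa_1(s)-\tfrac1\pi-\tfrac s2\big).
\end{aligned}\tag{5}$$
The last three terms and $\kappa_0(s)$ are power series in $s$ with nonnegative coefficients. By Lemmas 1 and 3 and the closure properties, $K^{(2)}$ has nonnegative features.

For $\ell\ge1$, both $\Sigma^{(\ell)}$ and $\kappa_0(\Sigma^{(\ell)})$ are also such series in $s$. Recursion (2) therefore extends the conclusion to all $L\ge2$. ∎

## B ReLU-NTK in the Complex Plane: Claims and Invariants

For $u\in[-1,1]$, let
$$S_\ell(u)=\sqrt{\tfrac12\big(1-\Sigma^{(\ell)}(\sin\tfrac{\pi u}2)\big)},\qquad W_\ell=1/S_\ell,\qquad a=\tfrac2{3\pi}.$$
Since $\kappa_1'(1-2S^2)=1-\frac2\pi\arcsin S$, recursion (2) becomes
$$S_{\ell+1}=S_\ell\sqrt{1-\phi(S_\ell)},\qquad G_{\ell+1}=\big(1-\tfrac2\pi\arcsin S_\ell\big)G_\ell+1-2S_{\ell+1}^2, \tag{6}$$
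where
$$\phi(S)=\frac4{\pi S^2}\int_0^St\arcsin t\,dt=2aS+\frac a5S^3+\cdots .$$
Here $\phi\gg0$ and $\phi(1)=\frac12$. It follows that $W_{\ell+1}=W_\ell+q(S_\ell)$, with
$$q(S)=\frac{(1-\phi(S))^{-1/2}-1}S=a+\tfrac32a^2S+\big(\tfrac a{10}+\tfrac52a^3\big)S^2+\big(\tfrac3{10}a^2+\tfrac{35}8a^4\big)S^3+\cdots .$$
We have $q\gg0$ and $q(1)=\sqrt2-1$. Hence, on $\mathbb D$,
$$\big|q(S)-a-\tfrac32a^2S\big|\le\beta|S|^2,\qquad \beta=\sqrt2-1-a-\tfrac32a^2<0.1345. \tag{7}$$

The function $f(u)=\kappa_1(\sin\frac{\pi u}2)$ extends to the entire function determined by
$$f(0)=\tfrac1\pi,\qquad f'(u)=\tfrac\pi4(1+u)\cos\tfrac{\pi u}2. \tag{8}$$
So $G_1=f+\frac{1+u}2\sin\frac{\pi u}2$ is entire. We continue $S_1$ directly. Then (6) continues the later functions analytically for as long as $|S_\ell|<1$.

**Lemma 4 (First layer).** *The function $S_1$ is analytic near $\mathbb D$. On $\mathbb D$ we have $|S_1|<1$ and*
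$$W_1(u)=\frac4\pi\Big(\frac1{1-u}+0.35-0.23u+0.05u^2+r(u)\Big),\qquad|r|\le0.075,$$
*where $r$ is analytic near $\mathbb D$. In particular, $\mathrm{Re}\,W_1>\frac34$ on $\mathbb D\setminus\{1\}$, $[u]W_1>0$, and $[u^k]W_1\ge1.177$ for $k\ge2$.*

*Proof of Lemma 4:* All the numbers below come from the rapidly convergent series (8).

First, $\|1-f-V\|_1<0.08$ for
$$V=0.682-0.785u-0.393u^2+0.323u^3+0.242u^4.$$
The autocorrelations of these five coefficients at lags $0,\dots,4$ have absolute values at most $1.399,\ 0.276,\ 0.617,\ 0.031,\ 0.166$. So $|V|^2\le3.579<1.9^2$ on the unit circle. Therefore $|1-f|<2$ on $\mathbb D$, which bounds $S_1^2=(1-f)/2$ as required.

Next write $1-f=\frac{\pi^2}8(1-u)^2B(u)$, where $B$ is entire and $B(1)=1$. Its coefficients are
$$[u^k]B=-\frac8{\pi^2}\sum_{j\ge k+2}(j-k-1)[u^j]f.$$
Rounding the first eight gives
$$B^*=0.5526+0.4685u+0.0661u^2-0.0745u^3-0.0187u^4+0.0048u^5+0.0014u^6-0.0002u^7,$$
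and $B^*(1)=1$. The first eight coefficients of $(B-B^*)/(1-u)$ have absolute value below $6\cdot10^{-5}$. The remaining absolute values sum to less than $10^{-5}$. So this quotient has norm below $5\cdot10^{-4}$.

Let $P=1+(1-u)(0.35-0.23u+0.05u^2)$, so that $\|P\|_1=2.26$. Multiplying out shows that $(P^2B^*-1)/(1-u)$ equals
$$0.0071-0.0044u-0.0140u^2+0.0045u^3+0.0192u^4-0.0061u^5$$
plus a polynomial of norm below $0.0015$. Consequently
$$P^2B=1+(1-u)\Delta,\qquad\|\Delta\|_1\le0.0553+0.0015+2.26^2\cdot5\cdot10^{-4}<0.06.$$

Put $t=(1-u)\Delta$, so that $|t|\le0.12$ on $\mathbb D$. Then $B$ has no zero in $\mathbb D$, and $B^{-1/2}=P(1+t)^{-1/2}$. Thus $S_1=\frac\pi4(1-u)B^{1/2}$ is analytic near $\mathbb D$. The formula for $W_1$ holds with
$$r=P\Delta\,\frac{(1+t)^{-1/2}-1}t,\qquad |r|\le2.26\cdot0.06\cdot0.551<0.075.$$

Finally, $\mathrm{Re}\frac1{1-u}\ge\frac12$ on $\mathbb D\setminus\{1\}$. At $u=e^{i\theta}$, the quadratic term has real part $0.3-0.23\cos\theta+0.1\cos^2\theta\ge0.17$. So $\mathrm{Re}\,W_1\ge\frac4\pi\cdot0.595>\frac34$. The coefficient bounds follow from $|[u^k]r|\le0.075$. ∎

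**Lemma 5 (Invariant region).** *At any point where $|S_1|<1$ and $\mathrm{Re}\,W_1\ge\frac34$, every $\ell\ge1$ satisfies*
$$|S_\ell|<1,\qquad\mathrm{Re}\,W_\ell\ge\frac{\ell+5}8,\qquad\mathrm{Re}\,W_\ell\ge a\ell-O(1).$$

*Proof of Lemma 5:* Suppose $|S|<1$ and $\mathrm{Re}\,S\ge\frac34|S|^2$. Then $|\phi(S)|\le|S|/2$ and
$$\mathrm{Re}\,\phi(S)\ge\big(\tfrac32a-(\tfrac12-2a)\big)|S|^2\ge0.24|S|^2.$$
Hence $|1-\phi(S)|\le1$, so a step of (6) does not increase $|S|$. By (7),
$$\mathrm{Re}\,q(S)\ge a-\big(\beta-\tfrac98a^2\big)|S|^2\ge\tfrac18.$$
The first two claims follow by induction. The third follows from the same inequality, because $\sum_\ell|S_\ell|^2=O(1)$. ∎

At $u=1$ all $S_\ell$ vanish. So Lemmas 4 and 5 show that every $S_\ell$ and every $G_\ell$ is analytic near $\mathbb D$.

**Lemma 6 (Coefficients of $W_L$).** *There is $c>0$ such that $[u^k]W_L\ge c$ for all $k\ge1$ and all large $L$.*

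*Proof of Lemma 6:* We have $W_1(0)=\sqrt{2/(1-1/\pi)}\in(8a,1.713)$. Since $q\gg0$, (7) gives
$$a(\ell+7)\le W_\ell(0)\le a\ell+O(\log2\ell).$$

For $k=1$, the chain rule gives
$$W_L'(0)=W_1'(0)\prod_{1\le\ell<L}\big(1-S_\ell(0)^2q'(S_\ell(0))\big).$$
Each factor is positive, because $\kappa_1'>0$ on $(-1,1)$. Each is also $1-O(\ell^{-2})$. So the product is bounded away from zero.

For $k\ge2$, define
$$\psi(S)=-\tfrac12\log(1-\phi(S))=aS+a^2S^2+\big(\tfrac a{10}+\tfrac43a^3\big)S^3+\cdots,\qquad\eta=q-a-\psi/\pi.$$
The series $\eta$ starts in degree two. In degrees two and three, the coefficients of $q$ exceed those of $\psi/\pi$. Since $\psi\gg0$,
$$\|\eta\|_1\le\beta+\tfrac1\pi\big(\tfrac12\log2-a\big)-\tfrac2\pi\big(a^2+\tfrac a{10}+\tfrac43a^3\big)<0.127.$$
We also have $\psi(S_\ell)=\log W_{\ell+1}-\log W_\ell$. Summing the recursion for $W_\ell$ gives
$$W_L=W_1+(L-1)a+\tfrac1\pi\big(\log W_L-\log W_1\big)+\sum_{1\le\ell<L}\eta(S_\ell). \tag{9}$$

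Carathéodory's inequality states that if $F$ is analytic with $\mathrm{Re}\,F\ge b$ in the open disc, then $|[u^k]F|\le2(\mathrm{Re}\,F(0)-b)$ for $k\ge1$. We apply it using $|W_1|\ge1$ and $|W_L|\ge aL-O(1)$, and obtain
$$\tfrac1\pi\big|[u^k]\log W_1\big|\le\tfrac2\pi\log1.713<0.343,\qquad\big|[u^k]\log W_L\big|=O\big(\tfrac{\log L}L\big).$$

By Lemma 5, $|S_\ell|^2\le\frac8{\ell+5}\mathrm{Re}\,S_\ell$. The mean of $\mathrm{Re}\,S_\ell$ over the unit circle is $S_\ell(0)$. Therefore
$$\sum_\ell\big|[u^k]\eta(S_\ell)\big|\le0.127\sum_{\ell\ge1}\frac8{a(\ell+5)(\ell+7)}=0.127\cdot\frac{13\pi}7<0.742.$$
By (9), $[u^k]W_L\ge1.177-0.343-0.742-o(1)=0.092-o(1)$, uniformly in $k\ge2$. ∎

For high-degree coefficients we need a domain that extends beyond $\mathbb D$. Let $\Gamma=\{v\ne0:|\arg v|<\pi/4\}$, and set
$$\Omega_L=\{|u|\le1+r_0\}\setminus\big(1+\tfrac5L+\Gamma\big),\qquad z=\frac6{1-u},\qquad w_\ell=\frac{W_\ell}a.$$

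**Lemma 7 (Uniform expansion).** *For a small absolute constant $r_0>0$ and all large $L$, the function $G_L$ is analytic near $\Omega_L$. On $\Omega_L\setminus\{1\}$,*
$$G_L=\frac14\Big(w_L-\frac{z^4}{w_L^3}\Big)-\frac18+O\Big(\frac{|z|^3}{(|z|+L)^3}+\frac1L\Big). \tag{10}$$
*Moreover, $G_L=M_L+O(\log L)$ on $\Omega_L$.*

*Proof of Lemma 7:* Let $1\le\ell\le L$. The point $v=\ell(u-1)/6$ lies outside $\frac56+\Gamma$. On the complement of that sector, $|1-v|/(1+|v|)$ is at least some $c_1>0$. Therefore
$$|z+\ell|\ge c_1(|z|+\ell). \tag{11}$$
For small $r_0$ we have $|z|\ge2$, and Lemma 4 gives $w_1=z+O(1)$. Whenever $|S_\ell|<1$, (7) gives
$$w_{\ell+1}=w_\ell+1+\frac3{2w_\ell}+O(|w_\ell|^{-2}). \tag{12}$$

We claim that $|S_\ell|<1$ and $|w_\ell|\asymp|z|+\ell$ for all $\ell\le L$. The upper bound follows from (12), so we prove the other assertions in two cases.

- Suppose $|z|>C_1$, where $C_1$ is a large constant. Assume inductively that $|w_j|\ge\frac{c_1}2(|z|+j)$ for $j<\ell$. Then $|S_j|<1$ for these $j$, and (12) gives
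$$|w_\ell-z-\ell|=O(1+\ell/|z|)\le\tfrac{c_1}2(|z|+\ell).$$
Together with (11), this closes the induction.

- Suppose $|z|\le C_1$, so that $u$ is bounded away from $1$. The inequalities $|S_1|<1$ and $\mathrm{Re}\,W_1>\frac34$ of Lemma 4 are strict. By compactness they persist when $r_0$ is small enough, and Lemma 5 applies.

This proves the claim and the analyticity of $G_L$. Summing (12) now gives $w_L=z+L+O(\log L)$.

Put $E_\ell=G_\ell-\frac14w_\ell+\frac18$ and
$$t_\ell=1-\tfrac2\pi\arcsin S_\ell=1-3/w_\ell+O(|w_\ell|^{-3}).$$
Substituting into (6) and (12) gives
$$E_{\ell+1}=t_\ell E_\ell+O(|w_\ell|^{-2}),\qquad t_\ell\,w_{\ell+1}^3/w_\ell^3=1+O(|w_\ell|^{-2}).$$
Hence
$$w_{\ell+1}^3E_{\ell+1}=\big(1+O(|w_\ell|^{-2})\big)w_\ell^3E_\ell+O(|w_\ell|).$$
We have $\sum_\ell|w_\ell|^{-2}=O(1/|z|)$ and $w_1^3E_1=-z^4/4+O(|z|^3)$. Iterating yields
$$w_L^3E_L=-z^4/4+O\big(|z|^3+L(|z|+L)\big),$$
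which is (10).

By (11), replacing $w_L$ with $z+L$ in (10) changes it by $O(\log L)$. Since $A=z/(z+L)$, the resulting main term is $\frac14(z+L)(1-A^4)=M_L$. ∎

**Lemma 8 (Coefficients of $G_L$).** *Let $\mu_k=[u^k]M_L$ and $k_0=\lceil\log^2L\rceil$. For large $L$:*

1. *$[u^k]G_L\ge c'$ for $1\le k\le k_0$, where $c'>0$ is absolute.*
2. *$[u^k]G_L=\mu_k+O\big(\frac{\log L}ke^{-4.99k/L}\big)$ for all $k\ge1$.*
3. *$G_L(0)-L/4\to\infty$ as $L\to\infty$.*

*Proof of Lemma 8:* On the circle $|u|=1-\frac1{2k_0}$ we have $|z|\le12k_0$. There (10) reads $G_L=\frac14w_L-\frac18+O(1/L)$. Cauchy's estimate and Lemma 6 give part 1.

For part 2, integrate $(G_L-M_L)u^{-k-1}$ over $\partial\Omega_L$, and write $\rho=1+5/L$. Each straight side contributes at most
$$O(\log L)\int_0^\infty(\rho+t/\sqrt2)^{-k-1}dt=O\big(\tfrac{\log L}k\rho^{-k}\big).$$
The arc contributes $O(\log L)(1+r_0)^{-k}$, which obeys the same bound. Finally, $\rho\ge e^{4.99/L}$ for large $L$.

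For part 3, note that $q\gg0$ gives $w_{\ell+1}(0)\ge w_\ell(0)+1+\frac3{2w_\ell(0)}$. Since $w_\ell(0)=O(\ell)$, we get $w_L(0)-L\to\infty$. Now apply (10) at $u=0$. ∎

## C NTK Hash: Claims and Proofs

The error in part 2 of Lemma 8 eventually exceeds $\mu_k$. The next lemma supplies the correction that absorbs it.

**Lemma 9 (Correlated hyperplanes).** *The hash in line 2 of Algorithm 1 has collision probability $Q(u)$, where $Q$ is a fixed power series with*
$$Q(1)=1,\qquad Q'(1)=\tfrac32,\qquad[u^k]Q\sim-c_Qk^{-9/2}\ \text{ for some }c_Q>0.$$

*Proof of Lemma 9:* Fix $\varrho<1$ and unit vectors $x,y$ with $|\alpha|<1$. The four projections of $g_1,g_2$ on $x,y$ have correlation matrix
$$\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}\otimes\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix}.$$
By Plackett's identity [25], the derivative of the expected product of their signs with respect to a correlation $r_{ij}$ is
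$$\frac4{\pi^2}\cdot\frac{\arcsin r_{kl\mid ij}}{\sqrt{1-r_{ij}^2}}.$$
Here $r_{kl\mid ij}$ is the partial correlation of the complementary pair.

Complementary pairs have equal correlations. Inverting the Kronecker product shows that pairs with correlations $\varrho$ and $\alpha\varrho$ have partial correlations $\varrho$ and $-\alpha\varrho$, respectively. Integrating from $\varrho=0$ gives the expected product
$$u^2+\tfrac4{\pi^2}\big(\arcsin^2\varrho-\arcsin^2(\alpha\varrho)\big).$$
Formulas of this kind go back to Cheng [10]. At $\alpha=\pm1$, both the expectation and the formula equal $1$.

Let $H(u)$ be the average of this expression over $\varrho$. Then $Q=\frac14(1+H)(1+u)$. The moments of the Beta distribution give
$$H(u)=u^2+\tfrac4{\pi^2}\Big(Y(1)-Y\big(\sin^2\tfrac{\pi u}2\big)\Big),\qquad Y(t)=\tfrac49\,t\;{}_3F_2\big(1,1,1;\tfrac32,\tfrac{13}4;t\big).$$

The function $Y$ is analytic off $[1,\infty)$. Its parameter excess is $\frac32+\frac{13}4-3=\frac74$, which is not an integer. The classical expansion at unit argument [7] therefore gives
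$$Y(t)=Y_0(t)+(1-t)^{7/4}Y_1(t),$$
with $Y_0,Y_1$ analytic near $1$ and $Y_1(1)=\frac49\Gamma(\frac32)\Gamma(\frac{13}4)\Gamma(-\frac74)>0$.

For $u\in\mathbb D$, the value $\sin^2\frac{\pi u}2$ lies in $[1,\infty)$ only at $u=\pm1$. So the even function $H$ has no other singularity in $\mathbb D$. Near $1$ it has the form
$$H(u)=H_0(u)-(1-u)^{7/2}H_1(u),$$
with $H_0,H_1$ analytic and $H_1(1)>0$. Singularity analysis [16, Chapter VI] gives
$$[u^k]H\sim-\frac{2H_1(1)}{\Gamma(-7/2)}\,k^{-9/2}\qquad\text{for even }k.$$
Here $\Gamma(-7/2)>0$. The factor $1+u$ carries the asymptotic formula to both parities.

Finally, $Y'(1)$ is finite and $\sin^2\frac{\pi u}2$ is stationary at $u=1$. So $H(1)=1$ and $H'(1)=2$, which gives the stated values of $Q$. ∎

**Lemma 10 (Weights).** *Let $p_k=[u^k](G_L-Q/L)$. For large $L$:*

1. *$p_k>0$ for all $k\ge0$, and $p_k\le\frac32p_{k+1}$ for $k>k_0$.*
2. *$p_0\ge\frac13\sum_{k\ge1}p_k$.*
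3. *$\sum_{1\le k\le k_0}p_k\le\frac13\Pi$, where $\Pi=\sum_{j>k_0,\ j\text{ odd}}p_j$.*

*Proof of Lemma 10:* Put $\nu=L/(L+6)$. By (3), for $k\ge1$,
$$\mu_k=\tfrac L4\nu^k\Big((1-\nu)+(1-\nu)^2(k+1)+(1-\nu)^3\tbinom{k+2}2\Big).$$
Hence $\mu_k\ge e^{-6k/L}$ and $\mu_{k+1}\ge\nu\mu_k$. Also $\mu_k=O(1)$ for $k\le L$.

Let $\epsilon_k=\frac{\log L}ke^{-4.99k/L}$. We compare it with the main terms in three ranges.

- If $k_0<k\le L$, then $\epsilon_k/\mu_k=O(1/\log L)$.
- If $L<k\le0.95L\log L$, then $\epsilon_k/\mu_k\le L^{1.01\cdot0.95-1}\log L=o(1)$.
- If $k>0.95L\log L$, then $Lk^{9/2}\epsilon_k$ is decreasing in $k$. It is therefore at most $L^{4.5-4.99\cdot0.95}\log^{9/2}L=o(1)$.

Lemmas 8 and 9 now give, uniformly in $k>k_0$,
$$p_k=(1+o(1))\big(\mu_k+c_Qk^{-9/2}/L\big).$$
This proves part 1 for $k>k_0$. For $k\le k_0$, use parts 1 and 3 of Lemma 8 and the bound $\|Q\|_1=O(1)$.

Part 2 follows from part 3 of Lemma 8, because $\sum_kp_k=L+1-1/L$.

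In part 3, the left side is $O(\log^3L)$ by part 2 of Lemma 8. The terms with $j\le L$ already show that $\Pi=\Omega(L)$. ∎

*Proof of Theorem 2:* Call a triple $(k_1,k_2,k_3)$ of nonnegative integers *admissible* if its sum is even and it satisfies the triangle inequalities. Then
$$n_i=\tfrac12(k_1+k_2+k_3)-k_i$$
is a nonnegative integer for each $i$.

Run lines 4 and 5 with these $n_i$. The two output bits and their product are parities of $k_1$, $k_2$ and $k_3$ independent halfspaces. Expanding the indicator that both bits agree and applying (1) gives
$$\Pr[h(x)=h(y)]=\tfrac14\big(1+u^{k_1}+u^{k_2}+u^{k_3}\big). \tag{13}$$

We next construct weights $\omega\ge0$ on admissible triples such that
$$\sum_kp_ku^k=\sum\omega(k_1,k_2,k_3)\big(1+u^{k_1}+u^{k_2}+u^{k_3}\big). \tag{14}$$
Let $\sigma=\Pi^{-1}\sum_{k\le k_0,\ k\text{ odd}}p_k$, so that $\sigma\le\frac13$ by Lemma 10.

1. For odd $k$ and odd $j$ with $k\le k_0<j$, give $(k,j,j+1)$ the weight $p_kp_j/\Pi$.
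2. For odd $j>k_0$, give $(j,j,j+1)$ the weight $(1-\sigma)p_j/2$. Every odd coefficient is now matched. The amount used in degree $j+1$ is $\frac{1+\sigma}2p_j\le\frac23p_j\le p_{j+1}$.
3. For even $k\ge2$, give $(k,k,k)$ one third of the unused part of $p_k$.
4. These triples contribute $\frac13\sum_{k\ge1}p_k\le p_0$ to the constant term. Give $(0,0,0)$ one quarter of what remains.

All these triples are admissible, and (14) holds. Define $\mathcal D_L$ as the law of $(n_1,n_2,n_3)$ when the triple is drawn with probability proportional to $\omega$.

Line 3 is reached with probability $(L+1-1/L)/(L+1)$. By (13), (14) and Lemma 9, the collision probability of Algorithm 1 is
$$\frac{G_L(u)-Q(u)/L}{L+1}+\frac{Q(u)}{L(L+1)}=\frac{G_L(u)}{L+1}.$$
This proves (4).

In (13), the number of hyperplanes is $\frac12(k_1+k_2+k_3)$, which is twice the derivative of the collision probability at $u=1$. The same holds for line 2, since $2Q'(1)=3$. The expected number is therefore $2G_L'(1)/(L+1)$. Expansion (15) below, with $\theta=\frac\pi2(1-u)$, shows that this equals $L/2$. ∎

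## D Optimality and Sketching: Proofs

*Proof of Theorem 3:* Let $\theta_\ell=\arccos\Sigma^{(\ell)}(\cos\theta)$. By (6), $\theta_\ell=\theta-\frac\ell{3\pi}\theta^2+O_\ell(\theta^3)$ as $\theta\downarrow0$. Unrolling (2) gives
$$K^{(L)}(\cos\theta)=\sum_{\ell=0}^L\cos\theta_\ell\prod_{j=\ell}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).$$
Expanding to second order, we obtain
$$D(\theta):=1-\frac{K^{(L)}(\cos\theta)}{L+1}=\frac L{2\pi}\theta+\Big(\frac12-\frac{5L(L-1)}{18\pi^2}\Big)\theta^2+O_L(\theta^3). \tag{15}$$

For part 1, $D(\theta)$ is the probability that $h$ separates two points at angle $\theta$. Three points on a great circle give $D(2\theta)\le2D(\theta)$. For $L\le4$ the quadratic coefficient in (15) is positive, so this inequality fails for small $\theta$.

For part 2, take ten equally spaced points on a great circle. With three buckets there are always at least $100/3$ ordered colliding pairs, counting the diagonal. By Lemma 7, $G_L(u)/(L+1)\to\frac14$ for each $u\in[-1,1)$. The expected number of such pairs therefore tends to $10+90/4<100/3$, a contradiction for large $L$.

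For part 3, take $n$ equally spaced points on a great circle. The sign of a linear form changes at most twice around the circle, so $2\,\mathbb EN\ge nD(2\pi/n)$. By (15), the right side tends to $L$ as $n\to\infty$. ∎

*Proof of Theorem 4:* We have $M_L\ge L/4$ on $[-1,1]$. After enlarging $L_0$, Lemma 7 shows that every collision probability is at least $\frac15$. So additive error $\varepsilon/5$ in the collision frequency is enough. Hoeffding's inequality gives part 1.

For part 2, let $N$ be the total number of hyperplanes, so that $\mathbb EN=mL/2$. By Sauer's lemma they produce at most $(e(1+N/d))^d$ sign patterns. The number of collision patterns of pairs $(x,y)$ is at most the square of this. Symmetrization, Massart's finite class lemma and Jensen's inequality bound the expected largest deviation by
$$O\Big(\sqrt{\tfrac dm\log\big(e+\tfrac{mL}d\big)}\Big).$$
Changing one hash changes the largest deviation by at most $1/m$. McDiarmid's inequality completes part 2.

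Part 3 follows the argument for hashing kernels in [21]. The kernel matrix $\mathbf K_j$ of a single hash is positive semidefinite, with mean $\mathbf K$ and trace $\mathrm{tr}\,\mathbf K$. The independent matrices
$$(\mathbf K+\lambda I)^{-1/2}(\mathbf K_j+\lambda I)(\mathbf K+\lambda I)^{-1/2}$$
are therefore positive semidefinite, with mean $I$ and norm at most $b=1+\mathrm{tr}\,\mathbf K/\lambda$. By the matrix Chernoff inequality [27], their average is within $\varepsilon$ of $I$ except with probability $2ne^{-m\varepsilon^2/(3b)}$.

For the last assertion, we first check that every $L\ge2$ satisfies
$$\|G_L\|_1=O(L),\qquad\sum_kk\,\big|[u^k]G_L\big|=O(L^2),\qquad\min_{[-1,1]}G_L=\Omega(L).$$
For $L\ge L_0$, the first two bounds follow from $|[u^k]G_L|\le p_k+|[u^k]Q|/L$ and (15). The third was shown above. Each of the finitely many remaining $G_L$ is analytic near $\mathbb D$, and is positive on $[-1,1]$ by (5) and (2).

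Now draw $k$ with probability $|[u^k]G_L|/\|G_L\|_1$. Since $\|G_L\|_1\ge L+1$, we have $\mathbb Ek=O(L)$. Let $\chi$ be the parity of $k$ independent Gaussian halfspaces. By (1), the random variable
$$\|G_L\|_1\cdot\mathrm{sgn}\big([u^k]G_L\big)\,\chi(x)\chi(y)$$
has mean $G_L(u)$, and its absolute value is $O(L)$. Average $m$ copies, multiply by $\|x\|_2\|y\|_2$, and apply Hoeffding's inequality. ∎
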